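# Neuron Collapse in SynFlow via Factorised Saliency: Threshold, Width, and Number of Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

SynFlow scores individual weights, yet in experiments it deletes whole neurons. Frankle et al. (2021) named this *neuron collapse* and conjectured that it is inherent to the algorithm. We prove the conjecture for wide Gaussian multilayer perceptrons of any depth, for all width ratios outside an explicit null set, when the number of rounds grows faster than the logarithm of the width. Collapse begins at an explicit critical density. Above it, SynFlow is asymptotically layerwise magnitude pruning. Below it, a positive fraction of neurons lose every weight. For one hidden layer we determine the mask at every density. With equal input and output widths, the critical density is $\mathbb P(|\mathcal N(0,1)|>1)\approx31.7\%$, and further pruning only removes neurons. We also show that a sublogarithmic number of rounds produces no collapse. The proofs iterate the Factorised Saliency Model of Pham, Ta and Tran-Thanh (2026), and track how fluctuations invisible in the graphon limit decide which neurons survive.

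## 1. Introduction

SynFlow (Tanaka et al., 2020) is a standard data-free method for Pruning at Initialisation (PaI). It repeatedly deletes the weights that carry the least input–output path weight. It was designed to keep layers from being emptied, but it empties neurons. At their benchmark sparsities, Frankle et al. (2021) found that it removes between 29% and 69% of all neurons, while magnitude pruning removes under 1%. They wrote: "We believe neuron collapse is inherent to SynFlow." Their proposed mechanism is a feedback loop, in which losing incoming weights lowers the scores of outgoing weights, and conversely.

Feedback alone does not imply collapse. In a wide network all neurons of a layer look alike, and the mean-field equations have a solution in which they thin out together forever. A proof must show that the algorithm leaves this solution, and then find where it goes. To our knowledge, neither has been done, even for one hidden layer.

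We start from an idea of Pham, Ta and Tran-Thanh (2026): when a score is a row factor times a column factor times edge noise, the mask is governed by the factors alone. After many rounds of SynFlow, the factors depend on all of the noise. However, the mask remains an intersection of factorised masks, and there are few enough of these to control them all at once. Our contributions are:

- **A sharp threshold for neuron collapse.** We give an explicit critical density at every depth (Corollary 4.4).
- **The exact mask.** We compute the surviving widths and layerwise densities, up to the point where two adjacent layers are critical (Theorem 4.3). For one hidden layer this covers every density. It also shows that SynFlow attains about 91% of the optimum of its own objective (Proposition 5.2).
- **The number of rounds.** At width $n$, collapse appears with $T\gg\log n$ rounds and is absent with $T\ll\log n$ (Theorem 6.1).

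## 2. Related works

**Neuron collapse.** Tanaka et al. (2020) observed that the SynFlow score factorises, proved its conservation laws, and used them to exclude layer collapse. Patil and Dovrolis (2021) give the closest account of narrow layers. They argue that the narrowest fully connected subnetwork maximises the path kernel trace, and show experimentally that narrowing costs accuracy. Their argument concerns an optimiser, and does not follow the algorithm. Bar and Giryes (2023) relate SynFlow scores to sketching in linear models.

**Graphon limits of masks.** Pham et al. (2025) proposed the Graphon Limit Hypothesis and observed block-shaped SynFlow masks in simulations. Pham, Ta and Tran-Thanh (2026) proved convergence for factorised scores with independent edge noise. Their SynFlow example has one round and one hidden layer, so the feedback loop does not arise.

**Layerwise sparsity.** Vysogorets and Kempe (2023) found that their Ideal Gas Quotas mimic the layerwise densities of SynFlow, and compared both with LAMP (Lee et al., 2021). Remark 5.3 accounts for this above the threshold.

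**Cascades.** A neuron in our analysis resembles the fibre bundle of Daniels (1945), which fails at the peak of a unimodal load curve. SynFlow itself is a batched form of greedy peeling (Charikar, 2000).

## 3. Preliminaries and settings

### 3.1 Preliminaries

Let $w=|\mathcal N(0,1)|$ and define

$$Q(t)=\mathbb P(w>t),\qquad m(t)=\mathbb E[w\mathbf 1\{w>t\}]=\sqrt{2/\pi}\,e^{-t^2/2},\qquad h(t)=t/m(t).$$

The function $h$ is an increasing bijection of $[0,\infty)$. We often use $d\log m/d\log t=-t^2$, and that $Q$, $m$ and $t^2m$ are Lipschitz in $\log t$.

### 3.2 Setting and notations

The network has no biases and has layers $V_0,\dots,V_L$, with $L\ge2$. The widths are $n_\ell=\gamma_\ell n$, where the $\gamma_\ell>0$ are fixed and $n\to\infty$. We suppress integer rounding. Matrix $\ell$ joins $V_{\ell-1}$ to $V_\ell$ and has relative size $N_\ell=\gamma_{\ell-1}\gamma_\ell$.

Weights are independent centred Gaussians whose variance depends only on the matrix. Rescaling a matrix multiplies all scores by one constant, so we take the magnitudes $w_{ji}$ to be copies of $w$.

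Write $\langle\cdot\rangle_j$ for the average over a layer. Given a mask $M$, set $\varphi=1$ on $V_0$, $\psi=1$ on $V_L$, and

$$\varphi_i=\langle\varphi_jw_{ji}M_{ji}\rangle_j,\qquad \psi_j=\langle w_{ji}M_{ji}\psi_i\rangle_i .$$

The *flow* $R=\langle\varphi_i\psi_i\rangle_{i\in V_\ell}$ is the average weight of an input–output path, and does not depend on $\ell$. Up to a common factor, the total weight of the paths through an edge of matrix $\ell$ is its *score*

$$S_{ji}=\varphi_j\,w_{ji}M_{ji}\,\psi_i/N_\ell .$$

**SynFlow.** We use Algorithm 1 of Tanaka et al. (2020), with $T$ rounds and target density $\rho\in(0,1)$. Start from $M(0)\equiv1$. In round $r$, compute the scores of $M(r)$. Let $\tau_r$ be the least $\tau\ge0$ exceeded by at most a fraction $\rho^{(r+1)/T}$ of all scores, and set $M(r+1)=\mathbf 1\{S>\tau_r\}$. A neuron is *dead* if it has no remaining weight. Our proofs also allow a target of $\rho+o(1)$.

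## 4. Neuron collapse under SynFlow

### 4.1 The iterated factorised saliency model

Each round thresholds a factorised score. Hence, exactly,

$$M_{ji}(r)=\mathbf 1\{w_{ji}>\Theta_{ji}(r)\},\qquad \Theta_{ji}(r)=\max_{s<r}\frac{\tau_sN_\ell}{\varphi_j(s)\psi_i(s)}. \tag{1}$$

Here $\Theta(0)=0$, and a quotient with zero denominator is $\infty$.

Suppose a neuron has incoming threshold $t$ and outgoing threshold $t'$. One trip around its feedback loop multiplies a small relative perturbation by $t^2t'^2$. This suggests defining, for each hidden layer, $\lambda_\ell$ as the solution of

$$h^{-1}(\lambda_\ell N_\ell)\;h^{-1}(\lambda_\ell N_{\ell+1})=1 .$$

With $\lambda_c=\min_\ell\lambda_\ell$, the *critical density* is

$$\rho_c=\sum_\ell N_\ell\,Q\big(h^{-1}(\lambda_cN_\ell)\big)\Big/\sum_\ell N_\ell .$$

For a set $\mathcal C$ of pairwise non-adjacent hidden layers and $\lambda\ge0$, put

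$$a_\ell(\lambda)=\begin{cases}\min\{1,\lambda_\ell/\lambda\},&\ell\in\mathcal C,\\ 1,&\ell\notin\mathcal C,\end{cases}\qquad t_\ell(\lambda)=h^{-1}(\lambda N_\ell\,a_{\ell-1}a_\ell),$$

$$D(\lambda)=\sum_\ell N_\ell\,a_{\ell-1}a_\ell\,Q(t_\ell)\Big/\sum_\ell N_\ell .$$

Each $t_\ell$ is nondecreasing, and $D$ decreases continuously and strictly from 1 to 0.

### 4.2 Regularity assumptions

**Assumption 4.1 (Many rounds).** $T/\log n\to\infty$ and $T=n^{o(1)}$.

**Assumption 4.2 (Regular density).** For some such $\mathcal C$, the solution of $D(\lambda)=\rho$ satisfies $t_\ell(\lambda)t_{\ell+1}(\lambda)<1$ for every hidden layer $\ell\notin\mathcal C$.

Assumption 4.2 is a numerical condition on $\rho$ and the width ratios. It holds with $\mathcal C=\emptyset$ whenever $\rho>\rho_c$. For one hidden layer, it holds with $\mathcal C=\{1\}$ for every $\rho$.

### 4.3 The limiting mask and the threshold

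**Theorem 4.3 (Limiting mask).** *Under Assumptions 4.1 and 4.2, let $A_\ell\subseteq V_\ell$ be the neurons that are not dead in $M(T)$. Then, in probability,*

$$\frac{|A_\ell|}{n_\ell}\to a_\ell(\lambda),\qquad \Big\langle\big|M_{ji}(T)-\mathbf 1\{j\in A_{\ell-1},\ i\in A_\ell,\ w_{ji}>t_\ell(\lambda)\}\big|\Big\rangle_{j,i}\to0 .$$

*In particular, mask $\ell$ converges in bipartite cut distance to the graphon $Q(t_\ell)\mathbf 1_{[0,a_{\ell-1}]\times[0,a_\ell]}$.*

**Corollary 4.4 (Sharp threshold).** *Under Assumption 4.1, the following hold with probability tending to one.*

1. *If $\rho>\rho_c$, only $o(n)$ neurons are dead.*
2. *If $\rho<\rho_c$ and no two adjacent layers attain $\lambda_c$, at least $cn$ neurons are dead, for a constant $c>0$.*

*The condition in part 2 holds whenever $N_\ell\ne N_{\ell+2}$ for all $\ell$, and hence for almost all width ratios.*

**Remark 4.5.** Regular densities can extend far below $\rho_c$ in deep networks. For an autoencoder with ratios $(1,\gamma,\gamma',\gamma,1)$ and $\gamma'<1$, every density is regular, because $\mathcal C=\{1,3\}$ gives $t_2=t_3<1$. For the ratios $784:300:100:10$, numerically $\rho_c\approx15.9\%$, and every density above $0.11\%$ is regular.

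## 5. Width and flow of the pruned network

**Corollary 5.1 (One hidden layer).** *Let $L=2$ and $\gamma_0=\gamma_2$, and suppose Assumption 4.1 holds. Then $\rho_c=Q(1)\approx0.317$, and the surviving fraction of hidden neurons tends to $\min\{1,\rho/\rho_c\}$. For $\rho\le\rho_c$, the survivors keep exactly their weights larger than one standard deviation, up to $o(n^2)$ exceptions in total.*

Below $\rho_c$, the hidden layer is thus about 3.15 times wider than a fully connected layer with the same number of weights.

**Proposition 5.2 (SynFlow does not maximise flow).** *In the same setting, with $\rho\le\rho_c$, we have in probability*

$$R(M(T))\to\rho\,\frac{m(1)^2}{Q(1)}\approx0.738\rho,\qquad \max_{M\text{ of density}\le\rho}R(M)\to\rho\max_t\frac{m(t)^2}{Q(t)}\approx0.810\rho .$$

**Remark 5.3.** Above $\rho_c$, SynFlow equalises $h(t_\ell)/N_\ell$ across matrices. This is the LAMP rule with magnitudes in place of squared magnitudes. The resulting density $Q(t_\ell)$ is close to the Ideal Gas Quota $1/(1+\lambda N_\ell)$. Their ratio is $Q(t)(1+h(t))$, which tends to 1 as $t\to0$ or $t\to\infty$, and numerically lies between 0.88 and 1.07.

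## 6. The number of rounds

**Theorem 6.1 (Few rounds).** *Let $T=o(\log n)$, with any width ratios and any $\rho$. With probability tending to one, only $o(n)$ neurons are dead, and $M(T)$ differs from a layerwise magnitude mask in $o(n^2)$ entries.*

**Remark 6.2.** The limits of large width and many rounds therefore do not commute. Sending the width to infinity with $T$ fixed removes neuron collapse altogether. The reason is that fluctuations of size $n^{-1/2}$ need order $\log n$ rounds to become visible.

## 7. Conclusion

Neuron collapse under SynFlow is a symmetry-breaking transition with an explicit threshold. It needs neither data nor any built-in difference between neurons.

Several cases are not settled here. We do not describe the mask once two adjacent layers are critical. If adjacent layers tie at $\lambda_c$, as in networks with many equally wide layers, Corollary 4.4 gives only part 1. We also do not treat convolutions, a bounded number of outputs, or $T$ of order $\log n$.

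## Impact Statement

This work is theoretical. Its formulas may help practitioners anticipate when pruning will narrow a network.

---

# Appendix

**Organisation of the Appendix.**

- Appendix A proves concentration uniformly over factorised thresholds.
- Appendix B proves Theorem 4.3.
- Appendix C proves the remaining statements.

Throughout, $c$ and $C$ are positive constants independent of $n$, and $e_n=n^{-1/5}$. Error terms are uniform over neurons and rounds. We work on events of probability $1-o(1)$. Reversing the network exchanges $\varphi$ and $\psi$, so each statement about incoming weights has a *mirror* for outgoing weights.

## A. Concentration for factorised thresholds

Here we only assume $T=n^{o(1)}$.

**Lemma A.1 (Budget).** *Almost surely, $\nu_r:=\tau_r/R(r)\le C$ whenever $R(r)>0$. Each round deletes $O(n^2/T)$ weights, and $M(r)$ has density $\rho^{r/T}+O(1/T)$.*

*Proof.* The scores in each matrix sum to $n^2R$. If $\tau_r>0$, at least a fraction $\rho$ of all scores are at least $\tau_r$. This bounds $\nu_r$.

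Suppose $\tau_r>0$. In each matrix, the edges with score exactly $\tau_r$ form a forest. Indeed, a cycle would make two products of distinct weights equal, which has probability zero. So the round meets its target up to $O(n)$ edges, and deletes $O(n^2/T)$.

Suppose $\tau_r=0$. Then only edges of score zero are deleted. Each of them had score above $\tau_{r-1}$, and lost all its paths in round $r-1$. Within one matrix, their old scores therefore sum to at most the total score deleted in round $r-1$. If $\tau_{r-1}=0$, there are no such edges. Otherwise, there are at most $L$ times as many as were deleted in round $r-1$. ∎

Call an array *factorised* if it is the entrywise maximum of at most $T+1$ arrays $\alpha_j\beta_i$, with $\alpha_j,\beta_i\in[0,\infty]$ and $0\cdot\infty=\infty$. By (1), $\Theta(r)$ is factorised. For $f(w)=w$ or $f(w)=1$, put

$$\Delta_{ji}(t)=f(w_{ji})\mathbf 1\{w_{ji}>t\}-\mathbb E[f(w)\mathbf 1\{w>t\}].$$

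**Lemma A.2 (Uniform concentration).** *Simultaneously for all factorised $\Theta,\Theta'$ and all $u,u'\in[0,1]^{V_{\ell-1}}$,*

$$\Big\langle\big|\langle u_j\Delta_{ji}(\Theta_{ji})-u'_j\Delta_{ji}(\Theta'_{ji})\rangle_j\big|\Big\rangle_i\le n^{o(1)}\big(\sqrt{d/n}+1/n\big),$$

*where $d=\langle|u_j-u_j'|+|Q(\Theta_{ji})-Q(\Theta'_{ji})|\rangle_{j,i}$.*

*Proof.* We may assume all weights are at most $\log n$ and truncate $f$ there. This changes expectations by $o(n^{-2})$. Cap the thresholds at $\lceil\log n\rceil$, and let $\Theta^-,\Theta^+$ be their roundings down and up to the grid $n^{-2}\mathbb Z$.

Consider one array $\alpha_j\beta_i$, and fix which factors are $0$ or $\infty$. Its roundings are determined by the signs of polynomially many affine functions $\log\alpha_j+\log\beta_i-\log t$ of $O(n)$ variables. Such a hyperplane arrangement has $e^{O(n\log n)}$ faces. Rounding commutes with maxima, so there are $e^{O(nT\log n)}$ rounded arrays.

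Round $u,u'$ to the same grid, and replace the absolute values by signs $\sigma_i=\pm1$. There are $\exp(n^{1+o(1)})$ choices in all. For each choice, the sum over $(j,i)$ has independent centred terms of size $O(\log n)$, with total variance $O(n^2d\log^2n)$. Bernstein's inequality and a union bound prove the claim for rounded data.

Undoing the rounding changes $d$ by $O(n^{-2})$. It changes the left side by $O(n^{-2}\log n)$, plus terms $\langle f(w_{ji})\mathbf 1\{\Theta^-_{ji}<w_{ji}\le\Theta^+_{ji}\}\rangle_{j,i}$. These are at most $n^{-1+o(1)}$, by the rounded case applied to $(\Theta^-,\Theta^+)$. ∎

We record three consequences.

First, suppose $\Theta$, $\Theta'$ and their maximum are factorised. Applying the lemma with $f=1$ to each of the three gives

$$\langle|\mathbf 1\{w>\Theta\}-\mathbf 1\{w>\Theta'\}|\rangle=\langle|Q(\Theta)-Q(\Theta')|\rangle+O(n^{-1/3}). \tag{2}$$

With Lemma A.1, this yields

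$$\langle Q(\Theta(r))-Q(\Theta(r+1))\rangle=O(1/T). \tag{3}$$

Second, put $F_i=\langle\varphi_j\,m(\Theta_{ji})\rangle_j$. Call a neuron *good* if, in every round,

$$|\varphi_i-F_i|\le n^{-1/4} \tag{4}$$

and the mirror bound hold, wherever they are defined. By Markov's inequality, all but a fraction $n^{-1/4+o(1)}$ of the neurons are good.

Third, as already used in (4), we have $\varphi,\psi\le1$. This holds because every row and column average of the weights is $m(0)+o(1)<1$.

## B. Proof of Theorem 4.3

**High-level summary of the proof.** Feedback contracts in the layers outside $\mathcal C$, so they stay homogeneous. A neuron in a layer of $\mathcal C$ is then described by two thresholds. If many neurons were halfway through collapsing, two of them would be ordered by their initial fluctuations, and their gap would be amplified $\Omega(T)$ times. This is impossible for $T\gg\log n$. So almost every neuron is either intact or gone, and the budget determines the proportions.

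### B.1 The induction, and the layers outside $\mathcal C$

Say that round $r$ is *$\eta$-close to $\lambda'$* if there are sets $B_\ell\subseteq V_\ell$, with $B_\ell=V_\ell$ for $\ell\notin\mathcal C$, such that for all $\ell$

$$\Big|\frac{|B_\ell|}{n_\ell}-a_\ell(\lambda')\Big|\le\eta,\qquad \big\langle|Q(\Theta_{ji}(r))-Q(t_\ell(\lambda'))\mathbf 1\{j\in B_{\ell-1},\,i\in B_\ell\}|\big\rangle_{j,i}\le\eta .$$

Define $\lambda^{(r)}$ by $D(\lambda^{(r)})=\rho^{r/T}$. Fix a small $\eta>0$. Let $r_1\le T$ be maximal such that each round $r\le r_1$ is $\eta$-close to $\lambda^{(r)}$. Round 0 qualifies.

We will show that these rounds are in fact $o(1)$-close. By (3), this forces $r_1=T$. Until then, all rounds considered are at most $r_1$.

**Lemma B.1 (Homogeneity).** *If $\eta$ is small enough, then $R$ and the layer averages $\bar\varphi_\ell,\bar\psi_\ell$ are at least $c$. In each hidden layer $\ell\notin\mathcal C$, good neurons satisfy $\varphi_i=(1+O(e_n))\bar\varphi_\ell$ and $\psi_i=(1+O(e_n))\bar\psi_\ell$.*

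*Proof.* Write $o_\eta(1)$ for terms that vanish as $n\to\infty$ and then $\eta\to0$. Both $m(t)$ and $t^2m(t)$ are continuous functions of $Q(t)\in[0,1]$. By (4) and induction over layers, $\varphi$ on $V_\ell$ is within $o_\eta(1)$, in $L^1$, of $\mathbf 1_{B_\ell}\prod_{k\le\ell}a_{k-1}m(t_k)$. The mirror statement holds for $\psi$. This gives the lower bounds.

Fix a hidden layer $\ell\notin\mathcal C$. Let $\alpha_r$ and $\beta_r$ be the largest values of $\log(\varphi_i/\varphi_{i'})$ and $\log(\psi_i/\psi_{i'})$, over good $i,i'\in V_\ell$ and rounds up to $r$. Set $\alpha_{-1}=\beta_{-1}=0$, and suppose inductively that $\alpha_{r-1},\beta_{r-1}\le e_n$. By (1),

$$\Theta_{ji'}(r)\le e^{\beta_{r-1}}\Theta_{ji}(r)\quad\text{for all $j$ and all good $i,i'$.} \tag{5}$$

By closeness, some good $i$ has $\langle|Q(\Theta_{ji})-Q(t_\ell)\mathbf 1_{B_{\ell-1}}(j)|\rangle_j\le2\eta$. By (5), every good $i$ satisfies this with $3\eta$. Hence $F_i(v):=\langle\varphi_jm(e^v\Theta_{ji})\rangle_j$ satisfies

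$$F_i(v)\ge c,\qquad -F_i'(v)/F_i(v)\le\kappa:=t_\ell(\lambda)^2+o_\eta(1)\qquad(0\le v\le e_n).$$

Since (5) gives $F_{i'}(0)\ge F_i(\beta_{r-1})$, it follows from (4) that

$$\alpha_r\le\kappa\beta_{r-1}+O(n^{-1/4}),\qquad \beta_r\le\kappa'\alpha_{r-1}+O(n^{-1/4}),$$

where $\kappa'=t_{\ell+1}(\lambda)^2+o_\eta(1)$. Assumption 4.2 gives $\kappa\kappa'<1-c$. So $\alpha_r,\beta_r=O(n^{-1/4})$, which closes the induction. Neurons that are not good change the layer averages by $O(e_n)$. ∎

### B.2 Two thresholds per neuron

Fix $\ell\in\mathcal C$. Its neighbouring layers are not in $\mathcal C$. Write $N=N_\ell$, $N'=N_{\ell+1}$, $\bar\varphi=\bar\varphi_{\ell-1}$ and $\bar\psi=\bar\psi_{\ell+1}$. For $i\in V_\ell$, set

$$x_i(r)=\max_{s<r}\frac{\tau_sN}{\bar\varphi(s)\psi_i(s)},\qquad y_i(r)=\max_{s<r}\frac{\tau_sN'}{\varphi_i(s)\bar\psi(s)} .$$

Lemma B.1 and (4) give

$$\Theta_{ji}=(1+O(e_n))x_i\ \ (j\text{ good}),\qquad \varphi_i=\bar\varphi\,(m(x_i)+O(e_n))\ \ (i\text{ good}), \tag{6}$$

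and their mirrors. Put $z_r=\tau_r/(\bar\varphi\bar\psi)$ and $Z_r=\langle m(x_i)m(y_i)\rangle_i$. Then $z_r=\nu_r(Z_r+O(e_n))\le C$ and $Z_r\ge c$. Good neurons obey

$$x_i(r+1)=\max\Big\{x_i(r),\frac{z_rN}{m(y_i(r))+O(e_n)}\Big\},\qquad y_i(r+1)=\max\Big\{y_i(r),\frac{z_rN'}{m(x_i(r))+O(e_n)}\Big\}. \tag{7}$$

By (3) and (6),

$$\langle Q(x_i)+Q(y_i)\rangle_i\ \text{ decreases by }O(1/T)\text{ per round.} \tag{8}$$

Let $X(p)=h^{-1}(pN)$ and $Y(p)=h^{-1}(pN')$. Define the *load curve*

$$\mu(p)=p\,m(X)m(Y)=X\,m(Y)/N=Y\,m(X)/N' .$$

Since $d\log X/d\log p=1/(1+X^2)$, we have

$$\frac{d\log\mu}{d\log p}=\frac{1-X^2Y^2}{(1+X^2)(1+Y^2)} .$$

Thus $\mu$ increases up to $\lambda_\ell$ and decreases afterwards. The *progress* of neuron $i$ is

$$p_i=\max\{h(x_i)/N,\ h(y_i)/N'\}.$$

It is the least $p$ with $x_i\le X(p)$ and $y_i\le Y(p)$.

**Lemma B.2 (Load curve).** *Let $i$ be good, and let $p<p'$ lie in a fixed compact subset of $(0,\infty)$.*

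- *(a) If $p_i(r)\le p$ and $p_i(r+1)\ge p'$, then $z_r\ge\mu(p)\big(1+c(p'-p)-O(e_n)\big)$.*
- *(b) If $p_i(r)\ge p$ and $z_r\ge\mu(p)$, then $x_i(r+1)\ge X(p)-O(e_n)$ and $y_i(r+1)\ge Y(p)-O(e_n)$.*
- *(c) If $p_i<\infty$, then $\min\{x_im(y_i)/N,\ y_im(x_i)/N'\}\le\mu(p_i)$.*

*Proof.* In each part, symmetry lets us choose which coordinate attains the progress.

(a) Say $x_i(r+1)\ge X(p')>x_i(r)$. As $y_i(r)\le Y(p)$, (7) gives $z_rN\ge X(p')(m(Y(p))-O(e_n))$.

(b) Say $x_i(r)\ge X(p)$. Then (7) gives $y_i(r+1)\ge\mu(p)N'/(m(X(p))+O(e_n))$.

(c) Say $x_i=X(p_i)$. Then $y_im(x_i)\le Y(p_i)m(X(p_i))=N'\mu(p_i)$. ∎

### B.3 Ordering neurons by their fluctuations

Fix a constant $K>\lambda_\ell$, and let $K'=\max\{X(K),Y(K)\}$. Put

$$\zeta_i(t)=\langle w_{ji}\mathbf 1\{w_{ji}>t\}\rangle_j-m(t),$$

and let $\tilde\zeta_i$ be its mirror. Bernstein's inequality on a fine grid gives, for all $i$ and all $t,t'\le K'$,

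$$|\zeta_i(t)|\le n^{-0.45},\qquad |\zeta_i(t)-\zeta_i(t')|\le n^{-0.55}\ \text{ if }|t-t'|\le n^{-1/6}. \tag{9}$$

Apply Lemma A.2 with $u_j=\varphi_j$, $u_j'=\bar\varphi$ and $\Theta'_{ji}=x_i$. Here $d=O(e_n)$, so the bound is $n^{-0.6+o(1)}$. By Markov's inequality, all but $o(n)$ neurons are *very good*. This means that they are good and satisfy, in every round,

$$|\varphi_i-F_i-\bar\varphi\,\zeta_i(x_i)|\le n^{-0.55} \tag{10}$$

and its mirror. This error is smaller than the fluctuations $\zeta_i$, which have order $n^{-1/2}$.

Given $\delta>0$, write $i\succ i'$ if both $\zeta_i-\zeta_{i'}$ and $\tilde\zeta_i-\tilde\zeta_{i'}$ are at least $\delta/\sqrt n$ throughout $[0,K']$. The next lemma is a Sperner-type statement, proved by shifting along a Cameron–Martin direction.

**Lemma B.3 (Large sets contain chains).** *For every $\varepsilon>0$ there are $\delta,c>0$ with the following property. Every set of at least $\varepsilon n_\ell$ neurons of $V_\ell$ contains neurons $i,i'$ and a subset $G$, with $|G|\ge cn$, such that $g\succ i\succ i'$ for all $g\in G$.*

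*Proof.* The processes $\xi_i=\sqrt n(\zeta_i,\tilde\zeta_i)$ are i.i.d. The functions $w\mathbf 1\{w>t\}$ form a VC-subgraph class with square-integrable envelope. By Donsker's theorem for such classes (van der Vaart and Wellner, 1996, Sections 2.5–2.6), $\xi_i$ converges in law, in the supremum norm, to a continuous centred Gaussian process $\xi$.

Let $U$ be the sum of the two components of $\xi$ at $t=0$, and let $\chi=\operatorname{Cov}(\xi,U)/\operatorname{Var}U$. We have $\min\chi>0$, because $\operatorname{Cov}(w\mathbf 1\{w>t\},w)>0$. Moreover, $U$ is independent of $\xi^\perp=\xi-U\chi$.

Split $\mathbb R$ into $J\ge15/\varepsilon$ intervals of equal probability for $U$. Let $d_0$ be the shortest length, and set $\delta=d_0\min\chi/2$. Cover all but $\varepsilon/4$ of the law of $\xi^\perp$ by finitely many disjoint continuity sets, each of positive probability and diameter at most $\delta$.

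A *cell* is the product of one interval and one such set. The fraction of neurons in each cell converges to its probability. Call a cell *heavy* if the given set contains at least a fraction $\varepsilon/4$ of its neurons. Heavy cells have total probability at least $\varepsilon/3$. So five heavy cells share the same set for $\xi^\perp$.

Order these five by $U$, and take the first, third and fifth. From one to the next, $U$ rises by at least $d_0$, so $\xi$ rises everywhere by at least $d_0\min\chi-\delta=\delta$. Choose $i'$, $i$ and $G$ from these three cells. ∎

**Lemma B.4 (Order persists and gaps grow).** *Let $i\succ i'$ be very good, with $p_{i'}(r_2)\le K$. In all rounds up to $r_2$, we have $x_i\le x_{i'}$, $y_i\le y_{i'}$, and*

$$cn^{-1/2}\le\log(\varphi_i/\varphi_{i'}),\ \log(\psi_i/\psi_{i'})\le C .$$

*Suppose also that $s<r\le r_2$, that $x_i(r)\ge\max\{x_0,\ x_i(s)+n^{-1/6}\}$ for a constant $x_0>0$, and that $\log(\psi_i/\psi_{i'})\ge v>0$ in rounds $s,\dots,r-1$. Then*

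$$\log(\varphi_i(r)/\varphi_{i'}(r))\ge(1-o(1))\,x_0^2\,v .$$

*Proof.* We use induction on the round. If $\psi_i\ge\psi_{i'}$ in all earlier rounds, then $\Theta_{ji}\le\Theta_{ji'}$ for all $j$. Also $x_i\le x_{i'}\le K'$ and $F_i\ge F_{i'}$. We claim that

$$\varphi_i-\varphi_{i'}\ge(1-o(1))(F_i-F_{i'})+cn^{-1/2}. \tag{11}$$

If $x_{i'}-x_i\le n^{-1/6}$, then (9) gives $\zeta_i(x_i)-\zeta_{i'}(x_{i'})\ge\delta n^{-1/2}-n^{-0.55}$, and (11) follows from (10).

Otherwise, (6) gives $\Theta_{ji'}-\Theta_{ji}\ge n^{-1/6}/2$ for good $j$. Since $m'(t)=-tm(t)$, we get $F_i-F_{i'}\ge cn^{-1/3}$. By (9), this dominates all other terms from (10), and (11) follows again.

By (6), both flows lie in $[c,1]$. So (11) and its mirror complete the induction.

For the last claim, (6) gives $\Theta_{ji}(r)>\Theta_{ji}(s)$ for good $j$. The maximum in (1) is therefore attained in one of the rounds $s,\dots,r-1$. Hence $\Theta_{ji'}(r)\ge e^v\Theta_{ji}(r)$, and

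$$m(\Theta_{ji'})\le m(\Theta_{ji})\,e^{-(1-o(1))x_0^2v}.$$

Good $j$ contribute $(1-o(1))\varphi_i$ to $F_i$, and the other $j$ contribute nonnegatively to $F_i-F_{i'}$. By (11),

$$1-\varphi_{i'}/\varphi_i\ge(1-o(1))(1-e^{-x_0^2v}).$$

Since $v\le C$, the claim follows. ∎

### B.4 Few neurons are in mid-collapse

**Lemma B.5 (All or nothing).** *Fix $\varepsilon>0$ and $K>\lambda_\ell+2\varepsilon$. In every round, fewer than $\varepsilon n_\ell$ neurons have $p_i\in[\lambda_\ell+2\varepsilon,K]$.*

*Proof.* Suppose this fails in round $r_2$. Apply Lemma B.3, with $\varepsilon/2$, to the very good neurons in this range. We obtain $G$, $i$ and $i'$. By Lemma B.4, $p_g\le p_i\le p_{i'}\le K$ for all $g\in G$, in all rounds up to $r_2$.

*Step 1: many rounds are active.* Let $q_g$ be $p_g$ clipped to $[\lambda_\ell+\varepsilon,\lambda_\ell+2\varepsilon]$. It is a Lipschitz function of $(Q(x_g),Q(y_g))$. By (8), its average over $G$ rises by $O(1/T)$ per round. In total it rises by $\varepsilon$. So there are at least $cT$ *active* rounds $r<r_2$, in which some $q_g$ rises by at least $\varepsilon/(2T)$.

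For such $r$ and $g$, put $\pi_r=q_g(r)$. Since $e_n=o(1/T)$, Lemma B.2(a) gives

$$z_r\ge(1+c/T)\,\mu(\pi_r). \tag{12}$$

After the first active round, $p_i\ge\lambda_\ell+\varepsilon$. Every later active round therefore has $\lambda_\ell+\varepsilon\le\pi_r\le p_i(r)$. By Lemma B.2(b), after the second active round we have

$$x_i\ge x_0:=X(\lambda_\ell+\varepsilon/2),\qquad y_i\ge y_0:=Y(\lambda_\ell+\varepsilon/2),\qquad x_0y_0>1 .$$

*Step 2: both thresholds of $i$ keep moving.* Let $r<r'$ be two later active rounds. As $\mu$ decreases beyond $\lambda_\ell$, (12) gives

$$z_r,\ z_{r'}\ge(1+c/T)\,\mu(p_i(r')).$$

Suppose that $y_i(r'+1)<y_i(r)+n^{-1/6}$. Use (7) for $x_i$ in round $r$, and for $y_i$ in round $r'$. At time $r'$ we obtain

$$x_im(y_i)/N\ge z_r-O(n^{-1/6}),\qquad y_im(x_i)/N'\ge z_{r'}-O(n^{-1/6}).$$

Since $n^{-1/6}=o(1/T)$, this contradicts Lemma B.2(c). So $y_i$ gains at least $n^{-1/6}$ between times $r$ and $r'+1$. By symmetry, so does $x_i$.

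*Step 3: the gap grows too large.* Taking every second active round gives times $u_0<\dots<u_{k_*}\le r_2$, with $k_*\ge cT$. Between consecutive times, both $x_i$ and $y_i$ gain $n^{-1/6}$. Let $v_k$ and $\tilde v_k$ be the minima of $\log(\varphi_i/\varphi_{i'})$ and $\log(\psi_i/\psi_{i'})$ over $[u_k,r_2]$. Lemma B.4 and its mirror give

$$v_0\tilde v_0\ge c/n,\qquad v_{k+1}\tilde v_{k+1}\ge(1-o(1))(x_0y_0)^2\,v_k\tilde v_k,\qquad v_k\tilde v_k\le C .$$

Hence $k_*=O(\log n)$, which contradicts Assumption 4.1. ∎

### B.5 Identifying the limit

Put $\Lambda_r=\max_{s<r}\nu_s\le C$, with $\Lambda_0=0$. We use the following observation. If a sequence has increments $o(1)$ and satisfies

$$x(r)=\max_{s<r}\nu_sN\big(m(x(s))+o(1)\big), \tag{13}$$

then $x(r)=h^{-1}(N\Lambda_r)+o(1)$. Indeed, $x$ is bounded, and each $s<r$ satisfies $\nu_sN\le h(x(s+1))+o(1)\le h(x(r))+o(1)$. The maximising $s$ gives equality up to $o(1)$.

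**Lemma B.6.** *Each round $r\le r_1$ is $o(1)$-close to $\Lambda_r$.*

*Proof.* *Matrices with neither end in $\mathcal C$.* For such a matrix $k$, put $x(r)=\max_{s<r}\tau_sN_k/(\bar\varphi_{k-1}\bar\psi_k)$. By Lemma B.1, $\Theta_{ji}=(1+O(e_n))x$ on good pairs. Hence $R=\bar\varphi_{k-1}\bar\psi_k(m(x)+O(e_n))$, which gives (13). The increments are $o(1)$ by (3). So $x(r)=t_k(\Lambda_r)+o(1)$.

*A layer $\ell\in\mathcal C$, before criticality.* Fix a small $\varepsilon>0$. Let $r_0$ be the first round in which a good neuron has $p_i>\lambda_\ell-\varepsilon$, or $r_1$ if there is none.

Until then, $x_i\le x_-:=X(\lambda_\ell-\varepsilon)$ and $y_i\le y_-:=Y(\lambda_\ell-\varepsilon)$. By (7), the spread of $\log x_i$ over good neurons is at most $y_-^2$ times the largest earlier spread of $\log y_i$, plus $O(e_n)$. The mirror bound has factor $x_-^2$.

Since $x_-y_-<1$, all good neurons share the same $(x,y)$ up to factors $1+O(e_n)$, through round $r_0$. Thus $Z_r=m(x)m(y)+O(e_n)$, and (7) reduces to (13) in each coordinate. With (8), we get

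$$(x,y)=(X(\Lambda_r),Y(\Lambda_r))+o(1),\qquad \Lambda_r\le\lambda_\ell-\varepsilon+o(1)\qquad(r\le r_0).$$

This proves the claim up to $r_0$, with $B_\ell=V_\ell$. If $r_0<r_1$, then $\Lambda_{r_0}=\lambda_\ell-\varepsilon+o(1)$.

*After criticality.* Suppose $r_0<r_1$ and let $r\ge r_0$. Let $B(r)$ be the set of good neurons with $p_i\le\lambda_\ell+2\varepsilon$, and put $b(r)=|B(r)|/n_\ell$. Its members satisfy

$$(x_i,y_i)=(X(\lambda_\ell),Y(\lambda_\ell))+O(\varepsilon).$$

If a good neuron has $x_i>X(K)$, then (7) and $z\le C$ give $m(y_i)\le C/X(K)+O(e_n)$. So for large $K$, a good neuron with $p_i>K$ has *both* thresholds above any prescribed constant. Choose $K$ so that $m$ and $Q$ are below $\varepsilon$ at these thresholds. Lemma B.5 then gives

$$Z_r=b(r)\,\mu(\lambda_\ell)/\lambda_\ell+O(\varepsilon). \tag{14}$$

In particular, $b(r)\ge c$. These constants do not depend on $\varepsilon$ or $K$.

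For $r<r_1$, (7) gives $x_i(r+1)\ge X(\lambda_\ell)z_r/\mu(\lambda_\ell)-O(\varepsilon)$ for every $i\in B(r)$. So (8) forces $z_r\le\mu(\lambda_\ell)+O(\varepsilon)$. Since $b$ is nonincreasing, (14) yields

$$\Lambda_r\le\lambda_\ell/b(r)+O(\varepsilon).$$

We now prove the reverse bound. If $B(r)=B(r_0)$, then $b(r)=1-o(1)$ and $\Lambda_r\ge\lambda_\ell-O(\varepsilon)$. Otherwise, let $s<r$ be the last round in which $B$ shrinks. Lemma B.2(a) gives $z_s\ge\mu(\lambda_\ell)-O(\varepsilon)$. Also $Z_s=Z_{s+1}+o(1)$ by (8), and $b(s+1)=b(r)$. By (14),

$$\Lambda_r\ge\nu_s\ge\lambda_\ell/b(r)-O(\varepsilon).$$

In both cases, $b(r)=a_\ell(\Lambda_r)+O(\varepsilon)$ and $\min\{\Lambda_r,\lambda_\ell\}=\lambda_\ell+O(\varepsilon)$. By (6), the two matrices at layer $\ell$ satisfy the closeness conditions with $B_\ell=B(r)$ and error $O(\varepsilon)$. Let $\varepsilon\to0$. ∎

By Lemma A.1 and (2), it follows that $D(\Lambda_r)=\rho^{r/T}+o(1)$. Thus $\Lambda_r=\lambda^{(r)}+o(1)$. This closes the induction of Section B.1, so $r_1=T$.

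### B.6 Conclusion

The array equal to $t_\ell(\lambda)$ on $B_{\ell-1}\times B_\ell$, and to $\infty$ elsewhere, has the form $\alpha_j\beta_i$. By (2), $M(T)$ differs from the corresponding mask in $o(n^2)$ entries. By Lemma A.2 with $f=1$, all but $o(n)$ neurons of $B_\ell$ therefore survive. It remains to show that $|A_\ell|\le(a_\ell+o(1))n_\ell$. This is only at issue when $\ell\in\mathcal C$ and $\lambda>\lambda_\ell$.

Take a small $\sigma>0$, put $r'=\lfloor(1-\sigma)T\rfloor$, and choose $\varepsilon\ll\sigma$ and $K$ large. Between rounds $r'$ and $T$, the fraction $b$ falls by at least $c\sigma$. By Lemma B.5, a positive fraction of good neurons pass from $p_i\le\lambda_\ell+2\varepsilon$ to $p_i>K$.

Clip progress to $[\lambda_\ell+2\varepsilon,\lambda_\ell+3\varepsilon]$, and argue as in Step 1 of Lemma B.5. This gives $\Omega(T)$ rounds after $r'$ with $z_r\ge\mu(\lambda_\ell)/2$.

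Consider a good neuron with $p_i(r')>K$. Both its thresholds are large. By (7) and the decay of $m$, each of these rounds either doubles $\min\{x_i,y_i\}$ or leaves it above $c/e_n$. Since $T\gg\log n$, both thresholds end above $cn^{1/5}$.

As $\varphi_j\le1$ and $\bar\varphi\ge c$, we have $\Theta_{ji}\ge cx_i>\log n$ for *every* $j$. The mirror bound also holds, so the neuron is dead. Such neurons form a fraction at least $1-a_\ell(\lambda^{(r')})-O(\varepsilon)$. Letting $\varepsilon$ and then $\sigma$ tend to zero gives $|A_\ell\triangle B_\ell|=o(n)$.

Finally, the i.i.d. matrix $\mathbf 1\{w_{ji}>t_\ell\}$ converges to the constant $Q(t_\ell)$ in cut norm, by Hoeffding's inequality and a union bound over rectangles. Restricting to $A_{\ell-1}\times A_\ell$ cannot increase the cut norm of the difference. This gives the graphon limit and proves Theorem 4.3. ∎

## C. Remaining proofs

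**Proof of Corollary 4.4.** Part 1 is Theorem 4.3 with $\mathcal C=\emptyset$.

For part 2, let $\mathcal C$ be the set of layers attaining $\lambda_c$. Take $\lambda'>\lambda_c$ smaller than every other $\lambda_\ell$, and close enough to $\lambda_c$ that $\rho':=D(\lambda')>\rho$. Since $t_k(\lambda')\le h^{-1}(\lambda'N_k)$ for all $k$, the density $\rho'$ is regular.

The first $\lfloor T\log\rho'/\log\rho\rfloor$ rounds form a run of SynFlow with target $\rho'+o(1)$. By Theorem 4.3, they kill a fraction $1-\lambda_c/\lambda'-o(1)$ of each layer in $\mathcal C$. Dead neurons stay dead.

Finally, $\lambda_\ell=\lambda_{\ell+1}$ implies $N_\ell=N_{\ell+2}$, by their defining equations. ∎

**Proof of Corollary 5.1.** Here $N_1=N_2$, so $t_1=t_2=1$ for $\lambda\ge\lambda_1$. In that range $D(\lambda)=a_1Q(1)$. Apply Theorem 4.3 with $\mathcal C=\{1\}$. ∎

**Proof of Proposition 5.2.** By Cauchy–Schwarz and $\varphi,\psi\le1$, changing $o(n^2)$ mask entries changes $R$ by $o(1)$. Corollary 5.1 therefore gives the first limit.

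Let $\kappa_*=\max_t m(t)^2/Q(t)$. Suppose a hidden neuron keeps fractions $q=Q(t)$ and $q'$ of its incoming and outgoing weights. Uniformly over neurons and $t$,

$$\varphi_i\le tq+\langle(w_{ji}-t)_+\rangle_j=m(t)+o(1)\le\sqrt{\kappa_*q}+o(1).$$

Hence $\varphi_i\psi_i\le\kappa_*(q+q')/2+o(1)$. Averaging gives $R\le\kappa_*\rho+o(1)$.

The derivative of $\log(m^2/Q)$ is $m/Q-2t$. It is negative for $t\ge1$, by the Mills ratio bound $m/Q<t+1/t$. So a maximiser $t_*$ lies below 1, and $\kappa_*>m(1)^2/Q(1)$. Keeping a fraction $\rho/Q(t_*)-o(1)$ of the neurons, at threshold $t_*$, attains the upper bound. ∎

**Proof of Theorem 6.1.** Let $\omega_r$ be the largest spread of $\log\varphi_i$ or $\log\psi_i$ among the good neurons of any one hidden layer, over rounds up to $r$. We show by induction that good neurons have flows at least $c$, and that $\omega_r\le C^{r+1}n^{-1/4}$. Since $T=o(\log n)$, this bound is $o(e_n)$.

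Assume both claims before round $r$. As in the first part of Lemma B.6, each matrix has $\Theta_{ji}(r)=(1+O(e_n))x(r)$ on good pairs, where $x$ satisfies (13). Since $\nu_s\le C$, the value $x(r)$ is bounded by a constant independent of $r$.

By (4) and induction over layers, the flows of good neurons in round $r$ are at least a constant, again independent of $r$. Because $m$ is Lipschitz in $\log t$, (4) and (5) give $\omega_r\le C(\omega_{r-1}+n^{-1/4})$. This closes the induction.

Thus every good neuron survives. By (2), each final mask differs from $\mathbf 1\{w_{ji}>x(T)\}$ in $o(n^2)$ entries. ∎
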